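# A SHORT PROOF OF THE WORST-CASE BOUNDS FOR TWO HEURISTICS IN QUADRATIC 0-1 PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Palubeckis (1992) proposed two heuristics for maximizing a quadratic function of $n$ binary variables. He showed that their error ratio, measured from the centre of the hypercube, is less than 1, and that the constant 1 is sharp as $n$ grows. We give a simpler, self-contained proof for nonconstant objective functions and any rule for breaking ties. The second heuristic is analysed by counting, with no formula for an average and no case analysis on signs or parity. One family of instances gives the lower bounds for both heuristics. These are $1-1/(2n-3)$ for the first ($n\ge3$) and $1-1/(4n-11)$ for the second ($n\ge4$); the latter improves the original $1-1/(2n-5)$.

**Key words:** quadratic 0-1 programming, heuristics, performance ratio, conditional expectations.

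**1. Introduction.** We consider the problem

$$\max\ f(x)=c_0+\sum_i c_ix_i+\sum_{i<j}q_{ij}x_ix_j,\qquad x\in\{0,1\}^n. \tag{1}$$

Palubeckis (1992) introduced two heuristics for it. The first, $A1$, climbs from the centre of the hypercube to a vertex. The second, $A2$, builds one candidate for each possible number of ones and returns the best. His main result (Propositions 1 and 2 of that paper) is that the worst-case ratio $K_n$, recalled in Section 2, satisfies for every $\varepsilon>0$

$$1-\frac1{2n-3}-\varepsilon<K_n(A1)<1\quad(n\ge3),\qquad 1-\frac1{2n-5}-\varepsilon<K_n(A2)<1\quad(n\ge4).$$

Both heuristics follow the method of conditional expectations (Erdős and Selfridge, 1973). That a multilinear function can be rounded coordinatewise without loss is also classical (Rosenberg, 1972; Boros and Hammer, 2002). Related algorithms that reach or exceed the average value are studied by Håstad (2000), Punnen, Sripratak and Karapetyan (2015), and Harrow and Montanaro (2017). For the two heuristics at hand, we know of no proof of the above result other than the original one.

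Most of that proof concerns $A2$. It expresses a conditional average through three recursively updated means and maximizes this expression. It then compares the averages over vertices with a given number of ones to the value at the centre, in cases depending on the signs of two coefficient sums and on the parity of $n$. Further cases deal with strictness.

In this note, an exchange of two coordinates replaces the first calculation, and the fact that a sum over the hypercube can be grouped by the number of zeros replaces the second. Strictness follows from inclusion–exclusion, which also repairs a small gap in the original argument (see the Remark in Section 3).

Several ingredients are borrowed. The upper bound for $A1$ is proved as by Palubeckis, apart from its last step. The idea of tracking conditional averages in $A2$ is his, and our instances are simplified versions of his. The double counting in (5) is familiar from greedy vertex deletion for dense subgraphs (e.g., Srivastav and Wolf, 1998). Two-coordinate exchanges are familiar from pipage rounding (Ageev and Sviridenko, 2004). No result of these papers is assumed below.

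**2. The performance ratio.** Put $N=\{1,\dots,n\}$, $q_{ji}=q_{ij}$ and $q_{ii}=0$. We regard $f$ as a polynomial on $[0,1]^n$. It is affine in each $x_i$, with slope

$$\partial_if(x)=c_i+\sum_hq_{ih}x_h .$$

Hence its value $f(1/2)$ at the centre is its mean over the vertices. Throughout, $f$ is nonconstant, so that $f(x^0)>f(1/2)$ for an optimal vertex $x^0$. Define

$$K(f,x)=\frac{f(x^0)-f(x)}{f(x^0)-f(1/2)} .$$

For a heuristic $A$, let $K_n(A)$ be the supremum of $K(f,x_A)$ over nonconstant $f$ in $n$ variables, where $x_A$ is the output of $A$. Adding a constant to $f$, or multiplying it by a positive number, changes neither $K$ nor the choices open to the heuristics. In particular, allowing $c_0\ne0$ in (1) is only a convenience.

*Upper bounds.* It will suffice to show that, however ties are broken,

$$f(x_A)>f(1/2)\quad\text{for every nonconstant } f. \tag{2}$$

This says that $K<1$ on each instance, and the supremum is then below 1 by compactness. Indeed, normalize the vector of all $c_i,q_{ij}$ ($i,j\in N$) to unit length. Each heuristic has finitely many possible sequences of choices. A given sequence fixes the output, and it is allowed by weak inequalities between continuous functions of this vector, hence on a compact set. On that set $K$ is continuous and less than 1, so its maximum is less than 1.

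*Lower bounds.* Let $L$ be an affine function of $x_2,\dots,x_n$ with $L(1/2)=-1/2$ and with maximum $M\ge1/2$ over the vertices. For $0<\delta<1/2$ take

$$f(x)=(1-x_1)\,(L(x)-\delta). \tag{3}$$

Then $f(x^0)=M-\delta$ and $f(1/2)=-1/4-\delta/2$. Every vertex with $x_1=1$ has value 0, and for such a vertex

$$K=\frac{M-\delta}{M+1/4-\delta/2}\ \longrightarrow\ 1-\frac1{4M+1}\qquad(\delta\to0). \tag{4}$$

It remains to choose $L$ so that the heuristic sets $x_1=1$.

**3. Heuristics.** In both algorithms, $I$ is the set of indices of the variables that are still free. Ties may be broken by any rule, including the original one. The first algorithm, $A1$, is as follows.

*Step 1.* Set $x=(1/2,\dots,1/2)$ and $I=N$.

*Step 2.* Choose $j\in I$ with the largest $|\partial_jf(x)|$. Move $x_j$ to whichever of 0 and 1 gives the larger value of $f$, and delete $j$ from $I$.

*Step 3.* If $I\neq\varnothing$, repeat Step 2. Otherwise output $x_{A1}=x$.

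PROPOSITION 1. For $n\ge3$,

$$1-1/(2n-3)\le K_n(A1)<1 .$$

*Proof.* (i) Each move raises $f$ by $|\partial_jf(x)|/2$. If (2) fails, no move raises $f$, so at every step all free variables have slope zero. Fixing $x_j$ changes the slope of each remaining free variable $x_i$ by $\pm q_{ij}/2$. Hence all $q_{ij}$ vanish. The initial slopes are then the $c_i$, so these vanish too, and $f$ is constant. This contradiction proves (2).

(ii) In (3) take $L=x_2+\dots+x_n-n/2$, so that $M=n/2-1$. At the centre, $x_1$ has slope $1/2+\delta$ and every other variable has slope $1/2$. Thus $A1$ sets $x_1=1$, and (4) gives the bound. ∎

We turn to the second algorithm. Write $I-i$ for $I\setminus\{i\}$. Let $f[Z]$ be the value of $f$ at the vertex whose set of zero coordinates is $Z$, and put

$$S_d(I)=\sum_{Z\subseteq I,\ |Z|=d}f[Z].$$

Each $d$-subset of $I$ omits $|I|-d$ elements of $I$, so

$$\sum_{i\in I}S_d(I-i)=(|I|-d)\,S_d(I). \tag{5}$$

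For $|I|>d\ge1$, let $p=p(I,d)$ be the point with coordinates 1 outside $I$ and

$$\lambda=1-\frac{d-1}{|I|-2}$$

on $I$ (take $\lambda=0$ if $|I|=2$). We claim that for distinct $i,l\in I$

$$S_d(I-i)-S_d(I-l)=\binom{|I|-2}{d-1}\bigl(\partial_if(p)-\partial_lf(p)\bigr). \tag{6}$$

After common terms cancel, the left side is the sum of $f[Y\cup\{l\}]-f[Y\cup\{i\}]$ over the $(d-1)$-subsets $Y$ of $I-i-l$. Such a difference equals

$$c_i-c_l+\sum_{h\ne i,l}(q_{ih}-q_{lh})x_h,$$

where $x_h=0$ for $h\in Y$ and $x_h=1$ otherwise. Averaging over $Y$ replaces each $x_h$ by $p_h$. The result is $\partial_if(p)-\partial_lf(p)$, because the terms $q_{il}p_l$ and $q_{li}p_i$ cancel. This proves (6).

Algorithm $A2$ is as follows.

*Step 1.* Take $(0,\dots,0)$ and $(1,\dots,1)$ as candidates.

*Step 2.* For each $d=1,\dots,n-1$, make the following *pass*. Start from $I=N$. While $|I|>d$, choose $j\in I$ with the largest $\partial_jf(p(I,d))$, set $x_j=1$ and delete $j$ from $I$. The vertex whose set of zero coordinates is the final $I$ is a candidate.

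*Step 3.* Output a best candidate $x_{A2}$.

These are the original algorithms. In the notation of Palubeckis (1992), $a_i=c_i+\sum_{h\notin I}q_{ih}x_h$ and $b_i=\sum_{h\in I}q_{ih}$. His criterion $|2a_i+b_i|$ in $A1$ is $2|\partial_if(x)|$. His criterion $a_i+b_i(r-s)/(n-s-1)$ in $A2$ is $\partial_if(p)$, with $r=n-d$ and $s=n-|I|+1$.

PROPOSITION 2. For $n\ge4$,

$$1-1/(4n-11)\le K_n(A2)<1 .$$

*Proof.* (i) Shift $f$ so that $f(1/2)=0$, and suppose that $f(x_{A2})\le0$. By (6), pass $d$ always moves to a set $I-j$ with the largest $S_d(I-j)$. By (5), once $S_d$ is positive it therefore stays positive. Its last value is the value of a candidate, so $S_d\le0$ throughout the pass. The numbers $S_0(N)$ and $S_n(N)$ are also values of candidates, hence at most 0. Since

$$\sum_{d=0}^nS_d(N)=2^nf(1/2)=0,$$

every $S_d(N)$ is zero.

If $S_d(I)=0$ at some step, the terms on the left of (5) have sum zero and the largest of them is at most 0, so they all vanish. By induction, every set $I$ reached in pass $d$ satisfies

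$$S_d(I)=0,\qquad S_d(I-i)=0\quad(i\in I). \tag{7}$$

For the final set, the sums $S_d(I-i)$ are empty.

It follows that $f[\varnothing]=S_0(N)=0$ and $f[\{i\}]=S_1(N)-S_1(N-i)=0$. Given $i\ne j$, let $I$ be the last set in pass 2 that contains both. By inclusion–exclusion,

$$f[\{i,j\}]=S_2(I)-S_2(I-i)-S_2(I-j)+S_2(I-i-j).$$

The first three terms vanish by (7). So does the fourth, since either $I=\{i,j\}$ or (7) applies to the next set, which is $I-i$ or $I-j$.

Thus $f$ vanishes at every vertex with at most two zeros. These values determine the constant, linear and quadratic coefficients of $f$ in the variables $1-x_i$. Hence $f\equiv0$, a contradiction, and (2) holds.

(ii) In (3) take $L=x_3+\dots+x_n-(n-3)x_2-1$, so that $M=n-3$. Each pass makes its first choice at a point $(\lambda,\dots,\lambda)$ with $0\le\lambda\le1$, where $L=\lambda-1$. There $x_1$ has slope $1-\lambda+\delta$, and every other variable has slope at most $1-\lambda$. So every candidate has $x_1=1$, except $(0,\dots,0)$, whose value is negative. Now (4) gives the bound. ∎

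Since $4n-11>2n-5$ for $n\ge4$, Propositions 1 and 2 contain the result stated in the Introduction.

**Remark.** For strictness, the original proofs assert that a gain occurs within the first two steps of $A1$ and, when $\sum c_i=\sum_{i<j}q_{ij}=0$, in a candidate of $A2$ with one or two ones. This can fail. For $n=5$ and $f=(x_2-x_3)(x_4-x_5)$, all the selection criteria are tied at the start, so both heuristics may choose $x_1$ first. Then the first two steps of $A1$ gain nothing, and those two candidates of $A2$ have value $0=f(1/2)$. The proofs above cover such instances.

The corollary of the original paper follows as well.

**Corollary.** For $n\ge4$ and nonconstant $f$, the value $f(x_{A2})$ exceeds the mean of $f$ over all vertices. For each $d$, it is at least the mean of $f$ over the vertices with exactly $d$ zeros.

*Proof.* The first statement is (2). The second is immediate for $d=0,n$. Otherwise shift $f$ so that $S_d(N)=0$. By (5) and (6), $S_d$ stays nonnegative throughout pass $d$. ∎

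**4. Conclusions.** The upper bounds for the two heuristics have the same reason. If nothing is gained over the centre, then every choice was a tie, and these ties force the objective function to be constant. The lower bounds both come from the product (3), in which a slight preference for $x_1=1$ switches off all the other variables. We have not determined the exact value of $K_n(A2)$.

## REFERENCES

Ageev, A.A., and M.I. Sviridenko (2004). Pipage rounding: a new method of constructing algorithms with proven performance guarantee. *J. of Combinatorial Optimization,* **8**(3), 307–328.

Boros, E., and P.L. Hammer (2002). Pseudo-Boolean optimization. *Discrete Applied Mathematics,* **123**, 155–225.

Erdős, P., and J.L. Selfridge (1973). On a combinatorial game. *J. of Combinatorial Theory, Series A,* **14**, 298–301.

Harrow, A.W., and A. Montanaro (2017). Extremal eigenvalues of local Hamiltonians. *Quantum,* **1**, 6. arXiv:1507.00739.

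Håstad, J. (2000). On bounded occurrence constraint satisfaction. *Information Processing Letters,* **74**, 1–6.

Palubeckis, G. (1992). Heuristics with a worst-case bound for unconstrained quadratic 0-1 programming. *Informatica,* **3**(2), 225–240.

Punnen, A.P., P. Sripratak and D. Karapetyan (2015). Average value of solutions for the bipartite boolean quadratic programs and rounding algorithms. *Theoretical Computer Science,* **565**, 77–89. arXiv:1303.0160.

Rosenberg, I.G. (1972). 0-1 optimization and non-linear programming. *R.A.I.R.O. Recherche Opérationnelle,* **6**(V-2), 95–97.

Srivastav, A., and K. Wolf (1998). Finding dense subgraphs with semidefinite programming. *Lecture Notes in Computer Science,* **1444**, 181–191.
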